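\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\uk}{\underline{k}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}
\begin{frontmatter}
\title{Delay-Enabled Adaptive Learning of Any Order and the Limits of Scalar Time-Invariant Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Yuan and Zhou recently showed that a gradient estimator, fed with a filtered delayed difference of its own estimate, has an error governed by the second derivative of the unknown parameter $\theta$. Their result requires a regressor-dependent small-gain condition. This paper extends it to derivatives of every order, with closed-form tuning and a matching lower bound. The regressor is bounded, Lipschitz and persistently exciting, with known constants. Let $T$ be the excitation window and $\kappa$ the ratio of peak to guaranteed mean excitation. For each $r\ge2$, a combination of $r-1$ delayed differences, with no added integrator, gives exponential stability and, for explicit gains, an ultimate error of at most $(74r\kappa T)^r\sup\|\theta^{(r)}\|$. A single learner with unbounded memory satisfies bounds of all orders at once and learns every polynomial exactly. Conversely, no time-invariant gradient-type learner with scalar gains that is stable on the whole regressor class can guarantee less than $(10^{-4}r\kappa T)^r\sup\|\theta^{(r)}\|$. The converse assumes at least four parameters, at least as many measured states, $\kappa\ge8$, and a regressor rate bound of at least $10/T$. It follows from a Bode-type integral inequality, which also determines, up to an absolute constant, which bounds such learners can meet simultaneously.
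\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

The gradient estimator is the basic tool of adaptive control. Under persistent excitation (PE) it identifies constant parameters exponentially fast \citep{morgan,ioannou}, at rates that can be bounded explicitly \citep{loria}. When the parameters move, the estimator lags behind them by an amount proportional to their speed.

Several ways of reducing this lag are known. Local polynomial models enlarge the vector of unknowns \citep{zhu,na}. An integrator-chain model of any fixed length is uniformly observable under PE, so a Riccati observer can track it without knowing the excitation level; see \citet{berkane} for a general criterion. That route propagates a matrix gain and fixes the polynomial degree in advance. Passing the gradient through a time-invariant filter is cheaper, and has been studied mainly in stochastic settings \citep{benveniste,sternad,jin}. For integrator chains with a scalar excitation signal, \citet{chitourS} proved that constant stabilizing gains exist. The closest work is that of \citet{yuan}, who add to the gradient law a rate estimate built from one delayed difference and a first-order filter. They prove that some filter constant satisfies a small-gain condition, and that the ultimate error is then bounded by a multiple of $\sup\|\ddot\theta\|$. Neither the filter constant nor the multiple is given in terms of the excitation constants, and systematic synthesis is left open.

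Performance limits are known in neighboring problems. \citet{chitourMP} found the order of the worst decay rate and $L_2$ gain of the plain gradient flow under PE. In online optimization with strongly convex costs, \citet{madden} bound the tracking error of first-order methods, and \citet{vanscoy} show that the convergence rate of minimal-order algorithms deteriorates with the degree of the internal model. We know of no corresponding limit for higher-order learners under PE, where the instantaneous information matrix may always be singular.

This paper keeps the architecture of \citet{yuan} and treats the rate filter as the design variable. The filter must differentiate accurately while having a small gain. We design it with two classical devices, Chebyshev interpolation and an infinite product of the Denjoy--Carleman type \citep{koosis}. For the converse we construct regressors that are blind in one moving direction. Stability against them forces one transfer function of the learner to be nearly positive real, which leads to an integral constraint in the spirit of \citet{bode}.

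There are three contributions. The first is an exponentially stable learner of any order $r\ge2$, for arbitrary positive definite gains, with explicit delays, decay rate and error bound (Theorem~\ref{thm:order}). The second is one learner, with unbounded memory, whose error is bounded by every derivative of the parameter simultaneously (Theorem~\ref{thm:all}). Both designs use the constants of the regressor class. The third is a converse for time-invariant learners with scalar gains, under the restrictions on dimension and regressor class listed in the abstract (Theorem~\ref{thm:lower}). Within that family, it shows that both designs are optimal up to an absolute constant in the time scale. We also obtain an explicit stability condition for the law of \citet{yuan}, which is necessary up to a constant in the same setting when the excitation is sufficiently ill-conditioned (Corollary~\ref{cor:yz}).

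Section~\ref{sec:problem} formulates the problem, Section~\ref{sec:results} contains the learners and all proofs, Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:conclusion} concludes.

\emph{Notation.} Vector norms are Euclidean, matrix norms are induced, $j^2=-1$, and $\log^+=\max\{\log,0\}$. For a finite real measure $\rho$ on $[0,\infty)$ and $\beta\ge0$,
\[
(\rho*y)(t)=\int y(t-s)\,\rho(ds),\qquad
\|\rho\|_\beta=\int e^{\beta s}\,|\rho|(ds).
\]
The transform of $\rho$ is its Laplace transform, defined for $\re s\ge0$.

\section{Problem and Objective Statement}\label{sec:problem}

As in \citet{yuan}, the plant is
\begin{equation}\label{eq:plant}
\dot x=f(x,u,t)+\Phi(t)\theta(t),
\end{equation}
with measured state $x\in\R^n$, known $u$, $f$ and $\Phi(t)\in\R^{n\times p}$, and unknown $\theta(t)\in\R^p$. Its solution is assumed to exist for $t\ge0$.

\begin{assumption}\label{ass:pe}
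The regressor is Lipschitz, and there are known constants $\bar\Phi,\nu,T,\mu>0$ such that $\|\Phi\|\le\bar\Phi$, $\|\dot\Phi\|\le\nu\bar\Phi$ almost everywhere, and
\[
\int_t^{t+T}\Phi^\top(s)\Phi(s)\,ds\succeq\mu I_p,\qquad t\ge0.
\]
\end{assumption}

This is the assumption of \citet{yuan}, with its constants made available for design. We write $\cP$ for the class of all such regressors and
\[
\kappa=T\bar\Phi^2/\mu\ge1
\]
for its condition number. The symbol $\bar d_r$ denotes a bound on $\|\theta^{(r)}\|$, which the learner never uses.

Our objective is to design learners that work for every $\Phi\in\cP$ and whose errors are proportional to $\bar d_r$, and to find how small the constant of proportionality can be.

\section{Main Results}\label{sec:results}

Consider the learning law
\begin{subequations}\label{eq:learner}
\begin{align}
\dot{\hat x}&=f(x,u,t)+\Phi\hat\theta-K(\hat x-x),\label{eq:pred}\\
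\dot{\hat\theta}&=-\Gamma\Phi^\top(\hat x-x)+\hat v,\label{eq:adapt}\\
\hat v&=\rho*\hat\theta,\label{eq:rate}
\end{align}
\end{subequations}
where $K,\Gamma$ are symmetric positive definite, $\rho$ is a finite real measure, and $\hat\theta$ has a bounded continuous initial history. The errors $e_x=\hat x-x$, $e_\theta=\hat\theta-\theta$ and $e_v=\hat v-\dot\theta$ satisfy
\begin{subequations}\label{eq:error}
\begin{align}
\dot e_x&=-Ke_x+\Phi e_\theta,\qquad \dot e_\theta=-\Gamma\Phi^\top e_x+e_v,\label{eq:conv}\\
e_v&=\rho*e_\theta+w,\label{eq:ev}
\end{align}
\end{subequations}
with $w=\rho*\theta-\dot\theta$.

Let $\uk,\bar k$ and $\ug,\bar\gamma$ be the extreme eigenvalues of $K$ and $\Gamma$, and let $\chi=(\bar\gamma/\ug)^{1/2}$. Fix any number $\cT$ with
\begin{equation}\label{eq:T}
\cT\ge\frac{3TR^2}{\mu\ug\,\uk},\qquad
R=\bar k+\bar\gamma\bar\Phi^2T+\sqrt\kappa\Bigl(\nu+\frac2T\Bigr).
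\end{equation}
In particular, the gains
\begin{equation}\label{eq:gains}
K=kI_n,\quad \Gamma=\gamma I_p,\quad k=\gamma\bar\Phi^2T\ge\sqrt\kappa\,(\nu+2/T)
\end{equation}
give $R\le3k$ and $\chi=1$, so that one may take $\cT=27\kappa T$. We measure the three errors together by
\[
\cE(t)=\max\bigl\{\ug^{1/2}\|e_x(t)\|,\ \|e_\theta(t)\|,\ \cT\|e_v(t)\|\bigr\},
\]
and put $N_0=\ug^{1/2}\|e_x(0)\|+\sup\|e_\theta\|$, the supremum being over the initial history.

For an order $r\ge2$, set $m=r-1$ and use the rate estimate
\begin{equation}\label{eq:cheb}
\hat v(t)=\sum_{i=1}^m c_i\,\frac{\hat\theta(t)-\hat\theta(t-h_i)}{h_i},
\qquad h_i=h\sin^2\frac{i\pi}{2m},
\end{equation}
where $c_i=2(-1)^{i-1}$ for $i<m$ and $c_m=(-1)^{m-1}$. It needs a history of length $h$ and no additional integrator.

\begin{theorem}\label{thm:order}
Let Assumption~\ref{ass:pe} hold, and let $K,\Gamma\succ0$, $r\ge2$ and $h\ge4m^2\cT$. If $\theta\in C^r[-h,\infty)$ and $\|\theta^{(r)}\|\le\bar d_r$, then the learner \eqref{eq:pred}, \eqref{eq:adapt}, \eqref{eq:cheb} satisfies
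\begin{equation}\label{eq:main}
\cE(t)\le8\chi N_0e^{-t/(4h)}+\frac{8m\chi\cT}{r!}\Bigl(\frac h4\Bigr)^m\bar d_r,\qquad t\ge0.
\end{equation}
Thus the errors vanish exponentially when $\theta$ is a polynomial of degree less than $r$. For $h=4m^2\cT$, the last term is at most $\chi(er\cT)^r\bar d_r$. If in addition \eqref{eq:gains} holds and $\cT=27\kappa T$, it is at most $(74r\kappa T)^r\bar d_r$.
\end{theorem}

\begin{proof}
The first two steps hold for a general $\rho$ and will be used again.

\emph{Step 1: the subsystem \eqref{eq:conv}.}
Define
\[
V=\|e_x\|^2+e_\theta^\top\Gamma^{-1}e_\theta,\qquad N=(\ug V)^{1/2},\qquad
\|y\|_\Gamma=(\ug\,y^\top\Gamma^{-1}y)^{1/2},
\]
so that $\|y\|_\Gamma\le\|y\|\le\chi\|y\|_\Gamma$. Suppose first that $e_v=0$. Then $\dot V=-2e_x^\top Ke_x$. Consider a window of length $2T$, shifted to $[0,2T]$, and put $e_0=e_\theta(T)$, $\psi(t)=1-|t-T|/T$, and
\[
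X^2=\int_0^{2T}\|e_x\|^2,\qquad J^2=\int_0^{2T}\psi\|\Phi e_0\|^2,\qquad
A(t)=\Bigl|\int_T^t\|e_x\|\Bigr|.
\]
Since $\psi$ is an average of indicators of intervals of length $T$, we have $J^2\ge\mu\|e_0\|^2$. Also $\int\psi=T$, $\int\psi^2\le T$ and $\int\dot\psi^2=2/T$. By Cauchy--Schwarz, $\int\psi A^2\le T^2X^2/4$. From \eqref{eq:conv},
\[
\|e_\theta-e_0\|\le\bar\gamma\bar\Phi A,\qquad
\|\Gamma^{-1/2}(e_\theta-e_0)\|\le\bar\gamma^{1/2}\bar\Phi A.
\]
Multiply the identity $\Phi e_0=\dot e_x+Ke_x-\Phi(e_\theta-e_0)$ by $\psi(\Phi e_0)^\top$ and integrate, moving the derivative off $e_x$. This gives
\[
J^2\le\bar\Phi\|e_0\|\bigl(\sqrt{2/T}+\nu\sqrt T\bigr)X
+\bigl(\bar k+\tfrac12\bar\gamma\bar\Phi^2T\bigr)JX.
\]
As $\bar\Phi\sqrt T\|e_0\|\le\sqrt\kappa J$, it follows that $J\le(R-\frac12\bar\gamma\bar\Phi^2T)X$. Monotonicity of $V$, Minkowski's inequality and $\mu\ug\le\bar\gamma\bar\Phi^2T$ now yield
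\[
V(2T)\le\frac1T\int_0^{2T}\psi V
\le\frac{X^2}T+\Bigl(\frac J{\sqrt{\mu\ug}}+\frac{\sqrt{\bar\gamma T}\,\bar\Phi X}2\Bigr)^2
\le L\uk X^2,
\]
where $L=(1/T+R^2/(\mu\ug))/\uk$. Since $V(0)-V(2T)\ge2\uk X^2$,
\[
N(2T)\le\sqrt{\frac L{L+2}}\,N(0)\le\Bigl(1-\frac1{L+2}\Bigr)N(0).
\]
The inequality $R^2\ge4\bar\gamma\bar\Phi^2T(\bar k+2/T)$ gives $TR^2/(\mu\ug\,\uk)\ge4T+8/\uk$. Hence $\cT\ge2T(L+2)$ and $\cT\ge12T$. For a general input $e_v$, variation of constants therefore gives
\begin{equation}\label{eq:voc}
N(t)\le\varphi(t)N(0)+\int_0^t\varphi(t-s)\|e_v(s)\|_\Gamma\,ds,
\end{equation}
with $\varphi(t)=(1-2T/\cT)^{\lfloor t/(2T)\rfloor}\le2e^{-t/\cT}$. Summing a geometric series shows that $\int_0^\infty\varphi=\cT$ and that, for $0<\beta<1/\cT$,
\begin{equation}\label{eq:kernel}
\int_0^\infty e^{\beta t}\varphi(t)\,dt
=\frac{(1-e^{-2T\beta})/\beta}{e^{-2T\beta}-1+2T/\cT}\le\frac{\cT}{1-\beta\cT}.
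\end{equation}

\emph{Step 2: the interconnection.}
Consider \eqref{eq:error} with $\|\rho\|_0\le1/(2\cT)$, any bounded continuous $w$, and $e_\theta$ bounded and continuous on $(-\infty,0]$. A finite history is extended by a constant. We show that
\begin{equation}\label{eq:sg1}
\limsup_{t\to\infty}\cE(t)\le2\chi\cT\limsup_{t\to\infty}\|w(t)\|.
\end{equation}
We also show that if
\begin{equation}\label{eq:sgcond}
0<\beta\le\frac1{16\cT},\qquad \|\rho\|_\beta\le\frac{e^{1/4}}{2\cT},\qquad
\|w(t)\|\le w_0e^{-\beta t}+w_1,
\end{equation}
then
\begin{equation}\label{eq:sg2}
\cE(t)\le\chi\bigl[(8N_0+5\cT w_0)e^{-\beta t}+2\cT w_1\bigr].
\end{equation}

Put $N(t)=\|e_\theta(t)\|_\Gamma$ for $t<0$. Then
\begin{equation}\label{eq:evb}
\|e_v\|_\Gamma\le|\rho|*N+\|w\|,\qquad \cE\le\chi\max\{N,\cT\|e_v\|_\Gamma\}.
\end{equation}
If $\|w(t)\|\le w_0e^{-\beta t}$, then by \eqref{eq:voc} and \eqref{eq:kernel} the finite quantity $S(t)=\sup_{s\le t}e^{\beta s}N(s)$ satisfies
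\begin{equation}\label{eq:S}
S(t)\le2N_0+\frac{\cT}{1-\beta\cT}\bigl(\|\rho\|_\beta S(t)+w_0\bigr).
\end{equation}
The case $\beta=0$ gives $N\le4N_0+2\cT\sup\|w\|$. Dominated convergence in \eqref{eq:voc} and \eqref{eq:evb} then gives $\limsup N\le\frac12\limsup N+\cT\limsup\|w\|$, and \eqref{eq:sg1} follows.

Under \eqref{eq:sgcond}, split $w$ into two parts bounded by $w_0e^{-\beta t}$ and $w_1$. The response to the second part from zero initial data has $N\le2\cT w_1$. For the remaining response, the coefficient of $S$ on the right of \eqref{eq:S} is at most $\frac8{15}e^{1/4}<\frac34$, so $S\le8N_0+5\cT w_0$. By superposition, $N$ is bounded by the bracket in \eqref{eq:sg2} for all real $t$. Inserting this in \eqref{eq:evb} bounds $\cT\|e_v\|_\Gamma$ by the same bracket.

\emph{Step 3: the delays.}
The points $t-h_i$, $0\le i\le m$, with $h_0=0$, are the Chebyshev extreme points of $[t-h,t]$. Their barycentric weights are $(-1)^i$, halved at both ends \citep{berrut}. Consequently \eqref{eq:cheb} is the derivative at $t$ of the polynomial of degree at most $m$ that interpolates $\hat\theta$ at these points.

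The coefficient of $\hat\theta(t-h_i)$ has sign $(-1)^i$. This includes $i=0$, where the Lagrange form gives the coefficient $\sum_{i\ge1}1/h_i$. The Chebyshev polynomial of degree $m$ for this interval takes the values $(-1)^i$ at the nodes and has derivative $2m^2/h$ at $t$. Applying the formula to it gives
\[
\|\rho\|_0=2m^2/h\le1/(2\cT).
\]
The remainder formula for the derivative of an interpolant at a node, applied to each scalar projection of $\theta$, gives
\[
\|w\|\le\frac{\bar d_r}{r!}\prod_{i=1}^mh_i=\frac{4m}{r!}\Bigl(\frac h4\Bigr)^m\bar d_r=:w_1.
\]
Here we used $\prod_{i=1}^m\sin^2(i\pi/2m)=m4^{1-m}$. Thus \eqref{eq:sgcond} holds with $\beta=1/(4h)$ and $w_0=0$, and \eqref{eq:sg2} becomes \eqref{eq:main}. Finally, $8m\,m^{2m}/r!\le8(em)^m\le(er)^r$ and $27e<74$.
\end{proof}

\begin{remark}
For $r=2$, \eqref{eq:cheb} is the single difference $(\hat\theta(t)-\hat\theta(t-h))/h$. The filter state of \citet{yuan} can therefore be dropped when the delay is long enough. For $r=3$ the law reads
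\[
\hat v(t)=\bigl(3\hat\theta(t)-4\hat\theta(t-h/2)+\hat\theta(t-h)\bigr)/h.
\]
\end{remark}

Theorem~\ref{thm:order} requires the order to be chosen in advance. A distributed delay removes this choice. Given $a_1\ge a_2\ge\dots\ge0$ with $0<a=\sum_ia_i<\infty$, define for $\re s>0$
\begin{equation}\label{eq:prod}
D(s)=s\bigl(1-P(s)\bigr),\qquad
P(s)=\Bigl(\frac s{s+a}\Bigr)^2\prod_{i\ge1}\frac s{s+a_i}.
\end{equation}

\begin{theorem}\label{thm:all}
Let Assumption~\ref{ass:pe} hold, and let $K,\Gamma\succ0$ and $a\le1/(30\cT)$. Then $D$ is the transform of a finite real measure $\rho$. For every $r\ge1$ with $a_r>0$, and every $\theta\in C^r[0,\infty)$ with $\|\theta^{(r)}\|\le\bar d_r$, the learner \eqref{eq:learner} with this $\rho$ satisfies
\begin{equation}\label{eq:all}
\limsup_{t\to\infty}\cE(t)\le\frac{\chi\,\bar d_r}{a_1a_2\cdots a_r}.
\end{equation}
If all $a_i$ are positive, the errors tend to zero for every polynomial $\theta$.
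\end{theorem}

\begin{proof}
\emph{Step 1: a bound independent of the number of factors.}
Let $b_i\ge0$ with $\sum b_i\le a$. We claim that
\[
B(s)=\Bigl(\frac s{s+a}\Bigr)^2\prod_i\frac s{s+b_i}
\]
is the transform of a real measure of total variation at most $5$. Scaling time, take $a=1$. For $\re s>0$, a factor $s/(s+b)$ has modulus at most $1$, differs from $1$ by at most $b/|s|$, and has logarithmic derivative of modulus at most $b/|s|^2$. Hence the product converges locally uniformly, and
\[
|1-B(s)|\le\min\{2,3/|s|\},\qquad |B'(s)|\le3/|s+1|^2.
\]
By the Paley--Wiener theorem, $1-B$ is the transform of a real $g\in L_2(0,\infty)$. Plancherel's identity on vertical lines gives $\int g^2\le12/\pi$ and $\int t^2g^2\le9/4$. Therefore
\[
\Bigl(\int_0^\infty|g|\Bigr)^2\le\frac\pi2\int_0^\infty(1+t^2)g^2\le6+\frac{9\pi}8<16,
\]
which proves the claim.

\emph{Step 2: the gain.}
Write $(\alpha_1,\alpha_2,\dots)=(a,a,a_1,a_2,\dots)$ and $P_l=\prod_{i\le l}s/(s+\alpha_i)$, with $P_0=1$. Since $s(P_{l-1}-P_l)=\alpha_lP_l$, we have $D=\sum_{l\ge1}\alpha_lP_l$. The measure of $P_1$ has total variation $2$, and Step~1 covers $l\ge2$. Thus $\rho$ exists and $\|\rho\|_0\le15a\le1/(2\cT)$.

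\emph{Step 3: the residual.}
We have
\[
s-D(s)=s^r\prod_{i<r}\frac1{s+a_i}\cdot\Bigl(\frac s{s+a}\Bigr)^2\prod_{i\ge r}\frac s{s+a_i}.
\]
By Step~1, this is $s^r$ times the transform of a measure $\rho_r$ with $\|\rho_r\|_0\le5/(a_1\cdots a_{r-1})$. Extend $\theta$ to a $C^r$ function on $\R$ that vanishes on $(-\infty,-1]$; this does not affect the learner. Taking transforms gives $w=-\rho_r*\theta^{(r)}$. So $w$ is bounded and continuous, and $\limsup\|w\|\le\|\rho_r\|_0\bar d_r$. Now \eqref{eq:sg1} and $10\cT a_r\le1$ give \eqref{eq:all}.
\end{proof}

\begin{remark}
The identity $D=\sum\alpha_lP_l$ realizes $\hat v$ as a weighted sum of the outputs of a cascade of first-order high-pass filters. The cascade is finite if only finitely many $a_i$ are positive. Otherwise it is infinite, and we do not claim exponential convergence.
\end{remark}

We turn to lower bounds. A \emph{scalar time-invariant learner} consists of \eqref{eq:pred} with $K=kI_n$, $k>0$, and
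\begin{equation}\label{eq:general}
\dot{\hat\theta}=-\rho_g*\bigl[\Phi^\top(\hat x-x)\bigr]+\rho*\hat\theta,
\end{equation}
where $\rho_g$ and $\rho$ are arbitrary finite real measures. The initial data are $\hat x(0)$ and bounded continuous histories of the two convolved signals. This family contains \eqref{eq:learner} with scalar gains, as well as laws with momentum, leakage or additional integrators.

Call the learner \emph{$\cP$-stable} if $(e_x,e_\theta)\to0$ for $\theta=0$, every $\Phi\in\cP$ and all initial data. We use two performance measures, both worst cases over $\Phi\in\cP$ and initial data. The first, $M_r\in[0,\infty]$, is the least constant such that $\limsup\|e_\theta\|\le M_r\sup\|\theta^{(r)}\|$ for all $\theta\in C^r(\R)$ with bounded $r$th derivative. The second, $W(\omega)$, is the supremum of $\limsup\|e_\theta\|$ over sinusoids $\theta$ of frequency $\omega>0$ with $\sup\|\theta\|\le1$. Clearly
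\begin{equation}\label{eq:WM}
W(\omega)\le M_r\,\omega^r.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $n\ge p\ge4$, $\kappa\ge8$ and $\nu T\ge10$. Every $\cP$-stable scalar time-invariant learner satisfies, in the sense of the upper integral,
\begin{equation}\label{eq:bode}
\int_0^\nu\log^+\frac1{W(\omega)}\,d\omega\le\frac{10^4}{\kappa T}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] $M_r\ge(10^{-4}r\kappa T)^r$ for every $r\ge1$.
\item[(ii)] If $a_1\ge a_2\ge\dots\ge0$ and $M_r\le1/(a_1\cdots a_r)$ whenever $a_r>0$, then $\sum_ia_i\le10^4/(\kappa T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing $t,\Phi,e_x$ by $t/T,\Phi/\bar\Phi,e_x/(T\bar\Phi)$ preserves the family of learners. We may therefore assume $T=\bar\Phi=1$, $\mu=1/\kappa$ and $\nu\ge10$.

\emph{Step 1: a transfer function.}
Let $D$ and $G$ be the transforms of $\rho$ and $\rho_g$, and put $\Delta(s)=(s+k)(s-D(s))+G(s)$. Consider the scalar system
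\begin{equation}\label{eq:lti}
\dot\xi=-k\xi+\hat\theta+d,\qquad \dot{\hat\theta}=-\rho_g*\xi+\rho*\hat\theta.
\end{equation}
For $d=0$, it describes each coordinate of the error system for $\theta=0$ and the constant regressor $[I_p\ \,0]^\top\in\cP$. If $\Delta(s)=0$ with $\re s\ge0$, the real part of $(\xi,\hat\theta)=(1,s+k)e^{st}$ is a solution that does not tend to zero. So $\Delta$ has no such zero, and
\[
Q(s)=\frac{s-D(s)}{\Delta(s)}
\]
is continuous for $\re s\ge0$ and holomorphic for $\re s>0$. Since $D$ and $G$ are bounded, $\sigma Q(\sigma+j\omega)\to1$ as $\sigma\to\infty$. For complex $d=d_0e^{st}$ with $\re s\ge0$, system \eqref{eq:lti} has the solution
\begin{equation}\label{eq:part}
\xi=Q(s)d,\qquad\hat\theta=\bigl((s+k)Q(s)-1\bigr)d.
\end{equation}
Write $q=\re Q$.

\emph{Step 2: regressors with one blind direction.}
Identify $\R^4$ with $\mathbb C^2$, keeping the real inner product. Let $\varepsilon=4/\kappa\le1/2$. For $|\omega|\le\nu$ and $2\le\omega_1\le\nu$, define the unit vector
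\[
\eta(t)=\bigl(\sqrt{1-\varepsilon}\,e^{j\omega t},\ \sqrt\varepsilon\,e^{j\omega_1t}\bigr).
\]
Let $U(t)\in\R^{3\times4}$ solve the parallel transport equation $\dot U=-U\dot\eta\,\eta^\top$, where the rows of $U(0)$ form an orthonormal basis of $\eta(0)^\perp$. Differentiation shows that $U\eta$ and $UU^\top$ are constant. Hence
\[
U\eta=0,\qquad U^\top U=I_4-\eta\eta^\top,\qquad\|\dot U\|\le\|\dot\eta\|\le\nu.
\]
Let $y=(y_1,y_2)\in\mathbb C^2$ be a unit vector. Keeping only the second complex coordinate,
\[
\|Uy\|^2=1-(\eta^\top y)^2=\|\eta-(\eta^\top y)y\|^2\ge\varepsilon\sin^2(\omega_1t-\arg y_2),
\]
with any value of the argument if $y_2=0$. The integral over a unit interval is at least $\varepsilon(1-1/\omega_1)/2\ge1/\kappa$. So $\Phi=\operatorname{diag}(U,I_{p-4})$, padded with zero rows, belongs to $\cP$. From now on, all coordinates outside the block $U$ are set to zero.

Suppose that $\R^4$-valued signals $\xi,\hat\theta$ solve \eqref{eq:lti} with
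\begin{equation}\label{eq:lift}
d=\lambda\eta-\theta\quad\text{for a real function }\lambda,\qquad\text{and}\qquad\eta^\top\xi=0.
\end{equation}
Then $e_x=U\xi$ and $\hat\theta$ form a trajectory of the learner for this regressor. Indeed, $\dot U\xi=0$ and $U\eta=0$ give $\dot e_x=-ke_x+U(\hat\theta-\theta)$, while $U^\top e_x=\xi$.

Take $\theta=0$ and $\lambda=e^{\sigma t}$ with $\sigma\ge0$, and apply \eqref{eq:part} to each complex coordinate. Then $\eta^\top\xi$ equals $e^{\sigma t}$ times the left side of \eqref{eq:key} below. If that quantity vanished, we would have a trajectory with bounded history on which $\|e_x\|$ and $\|\hat\theta\|$ are constant multiples of $e^{\sigma t}$. They are not both zero, because $d\ne0$. This contradicts $\cP$-stability. The quantity is continuous in $\sigma$ and positive for large $\sigma$, so
\begin{equation}\label{eq:key}
(1-\varepsilon)\,q(\sigma+j\omega)+\varepsilon\,q(\sigma+j\omega_1)>0
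\end{equation}
for all $\sigma\ge0$, $|\omega|\le10$ and $2\le\omega_1\le10$.

\emph{Step 3: a logarithmic integral.}
Taking $\omega=\omega_1$ in \eqref{eq:key} shows that $q>0$ on the half-strip $\sigma\ge0$, $2\le\omega\le10$. Put
\[
\ell(\sigma)=\min_{2\le\omega\le10}q(\sigma+j\omega),\qquad
\delta=\frac{\varepsilon}{1-\varepsilon}\max_{0\le\sigma\le8}\ell(\sigma)>0.
\]
By \eqref{eq:key}, $q\ge-\delta$ on the rectangle $\mathcal R=\{0\le\sigma\le8,\ |\omega|\le10\}$.

Let $s_0=3+4j$. For $\sigma_*\in[3,8]$, the maximum principle on $[0,\sigma_*]\times[2,10]$ gives
\[
q(\sigma+j\omega)\ge\ell(\sigma_*)\sin\frac{\pi(\omega-2)}8\cdot\frac{\sinh(\pi\sigma/8)}{\sinh(\pi\sigma_*/8)}.
\]
For $\sigma_*\in[0,3]$, the same holds on $[\sigma_*,8]\times[2,10]$ with $8-\sigma$ and $8-\sigma_*$ in the hyperbolic sines. In both cases,
\[
q(s_0)\ge\ell(\sigma_*)\frac{\sinh(3\pi/8)}{\sqrt2\,\sinh\pi}\ge\frac{\ell(\sigma_*)}{12}.
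\]
Since $\varepsilon/(1-\varepsilon)\le8/\kappa$, we obtain
\begin{equation}\label{eq:delta}
\delta\le96\,q(s_0)/\kappa.
\end{equation}
The function $Z=Q/(Q+2\delta)$ is continuous on $\mathcal R$, holomorphic inside, and satisfies $|Z|\le1$. By \eqref{eq:delta},
\[
-\log|Z(s_0)|\le2\delta/|Q(s_0)|\le192/\kappa.
\]

Let $g$ be a continuous function on $\R$, supported in $[0,2]$, with $0\le g(\omega)\le-\log|Z(j\omega)|$ there. Define
\[
H(s)=\frac{\re s}\pi\int_0^2\Bigl(\frac1{|s-j\omega|^2}-\frac1{64}\Bigr)g(\omega)\,d\omega.
\]
This is a Poisson integral minus a multiple of $\re s$. It is harmonic and has boundary values $g$ on the imaginary axis. It is nonpositive on the other three sides of $\mathcal R$, which lie at distance at least $8$ from $j[0,2]$. The maximum principle for the subharmonic function $\log|Z|+H$ gives $H(s_0)\le192/\kappa$. On the other hand,
\[
H(s_0)\ge\frac3\pi\Bigl(\frac1{25}-\frac1{64}\Bigr)\int g\ge\frac1{44}\int g.
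\]
Taking the supremum over $g$ yields
\begin{equation}\label{eq:logZ}
\int_0^2\log\frac1{|Z(j\omega)|}\,d\omega\le\frac{44\cdot192}\kappa<\frac{10^4}\kappa.
\end{equation}

\emph{Step 4: the tracking error.}
For $2\le\omega\le\nu$, take $\omega_1=\omega$ and $\theta=\eta$. Then $\Phi\theta=0$, so $e_x=0$, $\hat\theta=0$ is a trajectory. Hence $W(\omega)\ge1$.

For $0<\omega\le2$, we show that $W(\omega)\ge|Z(j\omega)|$. We may assume $Q(j\omega)\ne0$. Choose $\omega_1$ attaining $\ell(0)$, and set $\delta_1=\varepsilon\ell(0)/(1-\varepsilon)\in(0,\delta]$. In \eqref{eq:lift}, take $\lambda=1$ and
\[
\theta(t)=\Bigl(\sqrt{1-\varepsilon}\,\frac{Q(j\omega)+\delta_1}{Q(j\omega)}\,e^{j\omega t},\ 0\Bigr),
\]
which is nonzero by \eqref{eq:key}. Formula \eqref{eq:part} gives
\[
\xi=\bigl(-\sqrt{1-\varepsilon}\,\delta_1e^{j\omega t},\ \sqrt\varepsilon\,Q(j\omega_1)e^{j\omega_1t}\bigr).
\]
Thus $\eta^\top\xi=-(1-\varepsilon)\delta_1+\varepsilon\ell(0)=0$, and we have a trajectory of the learner. The first complex coordinate of $e_\theta=\dot\xi+k\xi-\eta$ has modulus
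\[
\sqrt{1-\varepsilon}\,\bigl|1+(k+j\omega)\delta_1\bigr|\ge\sqrt{1-\varepsilon}.
\]
By linearity,
\[
W(\omega)\ge\frac{|Q(j\omega)|}{|Q(j\omega)+\delta_1|}\ge|Z(j\omega)|,
\]
where the last inequality uses $q(j\omega)\ge-\delta$ and $0<\delta_1\le\delta$. With \eqref{eq:logZ}, this proves \eqref{eq:bode}.

For (i), suppose $M_r<\infty$. Since $W(2)\ge1$, \eqref{eq:WM} shows that $M_r>0$ and $b:=M_r^{-1/r}\le2$. Then \eqref{eq:bode} gives
\[
rb=\int_0^br\log\frac b\omega\,d\omega\le\frac{10^4}\kappa.
\]
For (ii), the same argument gives $a_1\le2$. Fix $l$, and apply \eqref{eq:WM} with $r$ equal to the number of indices $i\le l$ such that $a_i>\omega$. This gives $\log^+(1/W(\omega))\ge\sum_{i\le l}\log^+(a_i/\omega)$. The right side integrates to $\sum_{i\le l}a_i$, and we let $l\to\infty$.
\end{proof}

\begin{remark}\label{rem:sharp}
Under the hypotheses of Theorem~\ref{thm:lower}, the three theorems and the gains \eqref{eq:gains} give, for every $r\ge2$,
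\[
(10^{-4}r\kappa T)^r\le\inf M_r\le(74\,r\kappa T)^r,
\]
where the infimum is over $\cP$-stable scalar time-invariant learners. Likewise, one such learner can meet all the bounds $M_r\le1/(a_1\cdots a_r)$ if $\kappa T\sum a_i\le1/810$, and only if $\kappa T\sum a_i\le10^4$. For example, $M_r\le C^r(r!)^\alpha$ for all $r$ is achievable for some $C$ exactly when $\alpha>1$. This is the summability condition of the Denjoy--Carleman theorem. The lower bounds do not cover matrix gains, or gains that depend on time or on the regressor, such as those of a Kalman filter.
\end{remark}

Finally, we apply these results to the rate estimate of \citet{yuan},
\begin{equation}\label{eq:yz}
\tau\dot{\hat v}=-\hat v+\frac{\hat\theta(t)-\hat\theta(t-h)}h,\qquad\tau,h>0.
\end{equation}

\begin{corollary}\label{cor:yz}
Consider \eqref{eq:pred}, \eqref{eq:adapt}, \eqref{eq:yz}, and let $\Lambda=\tau+h/2$.
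\begin{enumerate}
\item[(i)] Let Assumption~\ref{ass:pe} hold, $K,\Gamma\succ0$ and $\Lambda\ge4\cT$. If $\theta\in C^2[-h,\infty)$ and $\|\ddot\theta\|\le\bar d_2$, then
\[
\cE(t)\le\chi\bigl(11N_0+5\cT\|e_v(0)\|\bigr)e^{-t/(8\Lambda)}+2\chi\cT\Lambda\bar d_2.
\]
With the gains \eqref{eq:gains} and $\cT=27\kappa T$, the condition is $\Lambda\ge108\kappa T$.
\item[(ii)] There are absolute constants $c,\kappa_0>0$ with the following property. If $n\ge p\ge4$, $\nu T\ge10$ and $\kappa\ge\kappa_0$, and the learner is $\cP$-stable for some $K=kI_n$ and $\Gamma=\gamma I_p$, then $\Lambda\ge c\kappa T$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $\rho$ have transform $D(s)=(1-e^{-sh})/(h(\tau s+1))$. Its density is positive on $[0,h]$, and is a negative multiple of $e^{-(t-h)/\tau}$ on $(h,\infty)$. Each part has mass $(1-e^{-h/\tau})/h\le1/\Lambda$. Hence $\|\rho\|_0\le1/(2\cT)$ and, for $\beta=1/(8\Lambda)$,
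\[
\|\rho\|_\beta\le\frac{e^{\beta h}}{1-\beta\tau}\|\rho\|_0\le e^{1/4}\|\rho\|_0.
\]
Extend the history of $e_\theta$ by a constant and define $w=e_v-\rho*e_\theta$. Then
\[
\tau\dot w=-w+\frac{\theta(t)-\theta(t-h)}h-\dot\theta-\tau\ddot\theta.
\]
By Taylor's formula, the forcing term has norm at most $\Lambda\bar d_2$. So \eqref{eq:sgcond} holds with $w_0=\|e_v(0)\|+N_0/(2\cT)$ and $w_1=\Lambda\bar d_2$, and \eqref{eq:sg2} gives the claim.

(ii) Every solution of \eqref{eq:rate} with this $\rho$ solves \eqref{eq:yz}, so the proof of Theorem~\ref{thm:lower} applies. We keep its normalization and notation. Harnack's inequality for $q+\delta\ge0$ in $\mathcal R$ gives $q(s_0)\le C(Q(3)+\delta)$ with an absolute constant $C$. By \eqref{eq:delta}, $\delta\le192CQ(3)/\kappa$ once $\kappa\ge192C$.

Here $Q=Y/((s+k)Y+\gamma)$, where $Y=s(1-F)$ and $F=D/s$. The function $F$ is the transform of the law of the sum of a uniform variable on $[0,h]$ and an independent exponential variable of mean $\tau$. This law has mean $\Lambda$ and second moment at most $2\Lambda^2$. Therefore
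\[
0<Y(3)\le\min\{3,9\Lambda\},\qquad|1-F(j\omega)-j\omega\Lambda|\le\omega^2\Lambda^2.
\]
The first bound gives, with an absolute constant $C'$,
\begin{equation}\label{eq:dup}
\delta\le\frac{C'}\kappa\min\Bigl\{\frac1{k+1},\ \frac\Lambda\gamma,\ \frac1\gamma\Bigr\}.
\end{equation}
Let $\vartheta=\min\{1/(k+1),\Lambda/\gamma,1/(\gamma\Lambda)\}$, and choose $\omega>0$ with $\Lambda\omega^2/\gamma=\vartheta/100$. Then $\omega\le1/10$ and $\omega\Lambda\le1/10$. The second bound gives
\[
Q(j\omega)=-\frac{\vartheta}{100}\cdot\frac{1+\zeta_1}{1+\zeta_2},\qquad|\zeta_1|,|\zeta_2|\le\frac1{10}.
\]
Hence $\delta\ge-q(j\omega)\ge\vartheta/200$. If $\kappa>200C'$, comparison with \eqref{eq:dup} shows that $\vartheta$ is smaller than both $1/(k+1)$ and $\Lambda/\gamma$. So $1/(\gamma\Lambda)=\vartheta\le200C'/(\gamma\kappa)$, that is, $\Lambda\ge\kappa/(200C')$.
\end{proof}

\section{Numerical Examples}\label{sec:ex}

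The following examples are direct calculations; no simulations are reported. The regressor simulated by \citet{yuan} has $n=p=2$ and belongs to the class with $T=2$, $\mu=3/8$, $\bar\Phi=1$ and $\nu=\pi$. Their tuning is $K=10I_2$, $\Gamma=150I_2$, $h=0.55$ and $\tau=1.10$.

\subsection{A tuning that does not transfer}

Consider
\[
\Phi(t)=\begin{bmatrix}\cos(\pi t/2)&\sin(\pi t/2)\\0&0\end{bmatrix}.
\]
It belongs to the same class, with the larger excitation level $\int_t^{t+2}\Phi^\top\Phi=I_2$. Let $Y$ be as in the proof of Corollary~\ref{cor:yz}, and identify the parameter space with $\mathbb C$. For $\theta=0$, the signals
\[
e_x=(e^{\sigma t},0)^\top,\qquad\hat\theta=-\frac{150\,e^{(\sigma+j\pi/2)t}}{Y(\sigma+j\pi/2)}
\]
form a trajectory of their learner whenever
\[
\sigma+10+150\re\frac1{Y(\sigma+j\pi/2)}=0.
\]
Since $Y(j\pi/2)\approx-0.759+1.500j$, the left side is about $-30$ at $\sigma=0$. It is continuous for $\sigma\ge0$, because $|F|<1$ at these points, and it tends to $+\infty$. So there is a positive root, and the learner is exponentially unstable. This is consistent with their theorem, whose test concerns one regressor.

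For this class $\kappa=16/3$, and \eqref{eq:gains} is met by $k=10$, $\gamma=5$, with $\cT=288$. Theorem~\ref{thm:order} then guarantees exact learning of all quadratic parameters, for every regressor in the class, with $r=3$ and $h=4608$. These numbers are conservative. For a single known regressor, any sharper bound of the form \eqref{eq:voc}--\eqref{eq:kernel} can replace Step~1 of that proof.

\subsection{Parameters of unknown smoothness}

Use the gains \eqref{eq:gains}, and take $a=1/(30\cT)$ and $a_i=a/(i(i+1))$ in Theorem~\ref{thm:all}. Then, for all $r\ge1$,
\[
\limsup_{t\to\infty}\|e_\theta(t)\|\le r!\,(r+1)!\,a^{-r}\,\bar d_r.
\]
Let $\theta$ be any polynomial plus a sinusoid of unit amplitude and frequency $\omega\le a$. By linearity, the polynomial contributes no ultimate error. For the sinusoid, choose $r=\lfloor\sqrt{a/\omega}\rfloor$. The inequality $r!\le e\,r^{r+1/2}e^{-r}$ bounds the ultimate error by $e^2r(r+1)e^{-2r}$. This tends to zero faster than any power of $\omega$, although the learner uses neither $\omega$ nor the degree of the polynomial.

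\section{Conclusion}\label{sec:conclusion}

Delay-enabled learning is not limited to the second derivative. Given the constants of the regressor class, finitely many delays give any prescribed order with exponential convergence, and one distributed delay gives all orders together. Under the hypotheses of Theorem~\ref{thm:lower}, the best order-$r$ error constant of a scalar time-invariant learner is $(\Theta(r\kappa T))^r$.

Several questions remain. The absolute constants in the upper and lower bounds are far apart. The converse is not proved for $p\le3$, for $n<p$, or for general matrix gains. Since Corollary~\ref{cor:yz} shows that no fixed scalar-gain tuning of \eqref{eq:yz} serves all excitation levels when $n\ge p\ge4$, adjusting the delays online is a natural next step.

\end{document}
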